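# Limits of sparse recovery under nonnegativity and sum-to-one constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Sum-to-one; Iterative hard thresholding; Measurement lower bound; Spurious local minimizer

### ABSTRACT

Modified iterative hard thresholding (MIHT) fits a probability vector with at most $S$ nonzero entries to linear measurements. Li, Leung and So analyze its convergence for step-sizes $\eta<1/(2\|A\|_2^2)$. We study how far convergence can be strengthened to recovery of all $k$-sparse probability vectors in $\mathbb R^n$ from noiseless data. For $S=k=o(n^{1/24})$, with the best matrix and the best step-size in that range, $(1/2+o(1))n$ measurements are necessary and sufficient for recovery from every initial point. From the zero initial point, $O(k^8\log n)$ measurements suffice with a specially designed matrix, step-size and tie rule. Finally, if $k\le S\le2k$ and $n$ is large in terms of $k$ alone, then every matrix, with any number of rows, has a spurious local minimizer for some $k$-sparse signal. This dimension-free statement fails without the sum-to-one constraint, and it fails for $S\ge2k+1$.

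## 1. Introduction

Portfolio weights and spectral abundances are sparse, nonnegative and sum to one. Write $\Delta_S$ for the set of probability vectors in $\mathbb R^n$ with at most $S$ nonzero entries. Given $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ and $y=Ax^*$, where $x^*\in\Delta_k$ and $k\le S$, the recovery problem is

$$\min_{x\in\Delta_S} f(x)=\|Ax-y\|_2^2. \tag{1}$$

### 1.1. Prior art

Li, Leung and So [1] address (1) with MIHT:

$$x^{t+1}=P_{\Delta_S}\big(x^t-2\eta A^T(Ax^t-y)\big). \tag{2}$$

The projection selects the $S$ largest entries and projects them onto the simplex. This rule yields a nearest point of $\Delta_S$, by [2, Theorem 1] or [1, Theorems 1 and 2]. The algorithm in [1] starts from zero. Its convergence analysis allows any initial point and any step-size satisfying

$$0<\eta<1/(2\|A\|_2^2), \tag{3}$$

but does not identify the limit with $x^*$.

Under a restricted isometry condition, (2) recovers $x^*$ from $O(k\log(n/k))$ random measurements [2,3]. The step-size in those results is governed by the restricted isometry constant and need not satisfy (3). Beck and Hallak [4] study stationarity over sparse symmetric sets. For ordinary hard thresholding, Cartis and Thompson [5] give conditions for a unique fixed point, and Liu and Barber [6] quantify the benefit of taking $S>k$. The negative examples in [6] are specially chosen objectives, so they do not limit what a well-designed matrix can do.

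Identifiability is much cheaper. Through neighborly polytopes, $2k$ moment measurements determine every $k$-sparse probability vector [7].

### 1.2. Motivations and contributions

The natural improvement of the convergence theorem in [1] is a guarantee that the limit equals $x^*$. We ask what this costs when the matrix can be chosen freely. Our results are as follows.

- (i) For $S=k=o(n^{1/24})$, recovery from every initial point under (3) takes exactly $(1/2+o(1))n$ measurements. The lower bound assumes nothing about the matrix.
- (ii) The quantifier over initial points matters. We construct a matrix with $O(k^8\log n)$ rows for which MIHT with $S=k$, a step-size in (3) and ties broken by index recovers every signal from zero.
- (iii) For $k\le S\le2k$ and $n\ge n_0(k)$, no number of measurements removes all spurious local minimizers of (1). Hence no matrix gives recovery from every initial point throughout the range (3). The sum-to-one constraint is responsible, since without it the identity matrix has no spurious local minimizer.

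The proof of (iii) uses indiscernible sequences [8]. It also borrows the idea of separated growth rates from the universality results of Bukh, Loh and Nivasch [9] and Pór [10]. Those results fix the dimension. Here the dimension is unrestricted, and the main work concerns the nearly orthogonal configurations that then appear.

Section 2 proves (i) and (ii), Section 3 proves (iii), and Section 4 concludes.

## 2. Number of measurements

### 2.1. Fixed points and limit points

We run (2) without a stopping rule, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Rescaling $A$ and $y$, we may assume that $2\eta=1$, so (3) becomes $\|A\|<1$. Any two columns are then at distance less than $\sqrt2$. Put $Q=A^TA$ and $K=\operatorname{supp}x^*$. For a point $x$, write

$$T=\operatorname{supp}x,\qquad g=Q(x^*-x),\qquad z=x+g.$$

**Lemma 1.** Let $x\in\Delta_S$.

- (i) The point $x$ is fixed by MIHT if $f(x)=0$. It is also fixed if $|T|=S$, $g$ has a constant value $\lambda$ on $T$, and $g_i-\lambda<\min_{j\in T}x_j$ for all $i\notin T$.
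- (ii) Suppose that $x$ is a limit point of MIHT or a local minimizer of (1). Then $g$ is constant on $T$, and $f(x)=0$ if $|T|<S$ or $K\subseteq T$. A limit point also satisfies $z_i\le z_j$ for $i\notin T$ and $j\in T$.

**Proof.** Part (i) follows from the projection rule. As in [1, Appendix G], completing the square shows that

$$x^{t+1}\in\arg\min_{u\in\Delta_S}\ f(u)+(u-x^t)^T(I-Q)(u-x^t). \tag{4}$$

Comparison with $u=x^t$ gives $\sum_t\|x^{t+1}-x^t\|^2<\infty$. A limit point $x$ is therefore a nearest point of $\Delta_S$ to $z$, and exchanging two coordinates gives $z_i\le z_j$.

For limit points and local minimizers alike, first-order optimality gives $g=\lambda$ on $T$. If $|T|<S$, it also gives $g\le\lambda$ everywhere. Now use $f(x)=\sum_i x_i^*(g_i-\lambda)$. ■

### 2.2. Recovery from every initial point

In the rest of this section $S=k$. Call $A$ *globally recovering* if, for every $x^*\in\Delta_k$, MIHT converges to $x^*$ from every initial point. Let $m^*(n,k)$ be the least number of rows of a globally recovering matrix with $n$ columns and $\|A\|<1$.

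Two lemmas show that such a matrix has few short columns.

**Lemma 2.** A globally recovering matrix has at most $k$ columns of norm at most $1/(3k)$.

**Proof.** See Appendix A.

**Lemma 3.** Let $0<\theta<1/2$ and $\zeta=\theta/(180k^{7/2})$. A globally recovering matrix has fewer than $2k\zeta^{-5}$ columns with squared norm in $[1/(9k^2),\,1/2-\theta]$.

**Proof.** See Appendix B.

**Theorem 1.** For $1\le k<n$, with absolute implied constants and any tie rule,

$$\frac n2-O\big(k^4n^{5/6}\big)\le m^*(n,k)\le\frac n2+O\big(k\sqrt{n\log n}\big).$$

In particular, $m^*(n,k)=(1/2+o(1))n$ when $k=o(n^{1/24})$.

**Proof.** Since $Q\preceq I$ has rank at most $m$, Lemmas 2 and 3 give

$$m\ge\operatorname{tr}Q\ge(1/2-\theta)(n-k-2k\zeta^{-5}).$$

Take $\theta=k^4n^{-1/6}$. If this value is at least $1/2$, the lower bound is trivial.

For the upper bound, take an $n\times n$ orthogonal matrix with entries of magnitude at most $\sqrt{2/n}$, such as the discrete cosine transform. Put $\delta=3\sqrt{\ln n/n}$ and $p=1/2+3k\delta$. Keep each row independently with probability $p$, and keep all rows if $p\ge1$.

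Suppose $p<1$. By Hoeffding's inequality, each entry of the Gram matrix is within $\delta$ of the corresponding entry of $pI$, except with probability at most $2n^{-9/2}$. Fix an outcome in which this holds for all entries. The number of rows equals the trace of the Gram matrix, which is at most $(p+\delta)n$. Also $\|Av\|^2\ge(p-2k\delta)\|v\|^2$ for every $2k$-sparse $v$.

In either case, shrinking $A$ slightly gives $\|A\|<1$ and $\|Av\|^2\ge\alpha\|v\|^2$ on $2k$-sparse vectors, for some $\alpha>1/2$. Following [3], compare with $u=x^*$ in (4). For $x^t\in\Delta_k$,

$$f(x^{t+1})\le\|x^*-x^t\|^2-f(x^t)\le(1/\alpha-1)f(x^t).$$

Thus $f(x^t)\to0$ and $x^t\to x^*$. ■

### 2.3. Recovery from zero

In Lemma 3, short wrong columns occupy the support and cannot be displaced. The next construction uses long columns as placeholders. They keep short wrong columns out of the support, yet give way to correct ones.

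**Theorem 2.** For $1\le k<n$, there is a matrix with $O(k^8\log n)$ rows, $n$ columns and $\|A\|<1$ that has the following property. For every $x^*\in\Delta_k$, MIHT with $S=k$, $\eta=1/2$ and zero initial point converges to $x^*$, provided that ties favor the smaller index.

**Proof.** *Construction.* Set

$$\mu=\frac1{400k^3},\qquad c=5\sqrt k\,\mu,\qquad c'=5kc,\qquad\sigma=3\sqrt k\,c'=\frac3{16k},$$

and $d=\lceil24\mu^{-2}\ln n\rceil$. Let $H$ consist of the first $6kd(6k+1)$ indices, and let $L$ consist of the others. If $n$ is too small for $L$ to be nonempty, take $A=\sqrt{3/4}\,I$, which works by the preceding proof.

Hoeffding's inequality gives $\Psi\in\{\pm1\}^{d\times L}$ such that $\Gamma=\Psi^T\Psi/d$ has off-diagonal entries of magnitude at most $\mu/2$. Partition $H$ into stars, each with one center and $6k$ leaves. Assign $3k$ stars to each of the $2d$ rows of $\Psi$ and $-\Psi$. Define two matrices.

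- In $C\in\mathbb R^{H\times L}$, the row of a center is $c$ times its assigned row. Rows of leaves vanish.
- The symmetric matrix $N\in\mathbb R^{H\times H}$ has diagonal $-\sigma$. The entry joining a center to one of its leaves is $c'$ for $3k$ leaves and $-c'$ for the other $3k$. All remaining entries vanish.

Since $\sqrt{6k}\,c'<\sigma$, we have $N\prec0$. For small $\epsilon>0$, put

$$Q=\begin{pmatrix}I+\epsilon N&\epsilon C\\ \epsilon C^T&\epsilon\Gamma+\epsilon^2C^T(I+\epsilon N)^{-1}C\end{pmatrix}.$$

The Schur complement of the upper left block is $\epsilon\Gamma$. Hence $Q=A^TA$ for a matrix $A$ with $|H|+d=O(k^8\log n)$ rows. In $I-Q$, the lower right block is $I-O(\epsilon)$, and its Schur complement is $-\epsilon N-O(\epsilon^2)\succ0$. Thus $\|A\|<1$.

Write $Q=\Pi_H+\epsilon M$, where $\Pi$ denotes a coordinate projection. For small $\epsilon$, the entries of $M-\Pi_L$ have magnitude at most $\sigma$, and those in its $L\times L$ block have magnitude at most $\mu$. With $e=x^*-x$,

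$$z_b=x_b^*+\epsilon(Me)_b\quad(b\in H),\qquad z_l=x_l+\epsilon(Me)_l\quad(l\in L). \tag{5}$$

*The support stays in $K\cup H$.* This holds for $x=0$. Suppose that it holds for an iterate $x$. Then $e$ is $2k$-sparse and $e_L$ is supported in $K$. Put

$$\alpha=\frac c2\|e_L\|,\qquad\beta=c'\max_{b\text{ a center}}|e_b|.$$

For $l\in L\setminus K$,

$$(Me)_l\le\mu\sqrt k\,\|e_L\|+2kc\max_{b\text{ a center}}|e_b|=\tfrac25(\alpha+\beta)\le\max(\alpha,\beta).$$

We have $\|\Psi e_L\|_\infty^2\ge e_L^T\Gamma e_L\ge\|e_L\|^2/4$. At least $k$ of the stars assigned to a maximizing signed row avoid $\operatorname{supp}e$, and their centers have $(Me)_b\ge\alpha$. A center attaining $\beta$ has at least $k$ leaves of the appropriate sign outside $\operatorname{supp}e$, and these have $(Me)_b=\beta$.

By (5) and the tie rule, at least $k$ indices of $H$ precede all of $L\setminus K$ in the sorting. This proves the claim.

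*Every limit point equals $x^*$.* Let $x$ be a limit point and put $\xi=\sigma\|e\|_1$. Then

$$|g_i-e_i|\le\epsilon\xi\quad(i\in H),\qquad|g_i-\epsilon e_i|\le\epsilon\xi\quad(i\in L). \tag{6}$$

We claim that $0\le e_i\le2\xi$ for $i\notin T$. If $T\subseteq K$, Lemma 1(ii) gives $g=0$, and (6) applies. Otherwise $T$ contains some $b\in H\setminus K$, and

$$\epsilon e_i-\epsilon\xi\le z_i\le z_b\le\epsilon\xi.$$

Since $g$ is constant on $T$, (6) shows that either $e_i\le\xi$ throughout $T$, or $e_i\ge-\xi$ throughout $T$. The vector $e$ sums to zero and has at most $k$ entries of each sign. In both cases $\|e\|_1\le4k\xi=\frac34\|e\|_1$, so $e=0$. Compactness of $\Delta_k$ finishes the proof. ■

## 3. Spurious local minimizers in every dimension

Theorems 1 and 2 allow the step-size to be tuned. A guarantee for every initial point and the whole range (3) must exclude all local minimizers other than $x^*$. Indeed, by Lemma 1, each local minimizer is a fixed point for all sufficiently small $\eta$.

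**Theorem 3.** For every $k\ge1$ there is $n_0(k)$ such that the following hold for $n\ge n_0(k)$.

- (i) Let $k\le S\le2k$. For every $m$ and every $A\in\mathbb R^{m\times n}$, there is $x^*\in\Delta_k$ for which (1) has a local minimizer other than $x^*$.
- (ii) Let $S\ge2k+1$. There is a matrix with $2k$ rows such that each $x^*\in\Delta_k$ is the only local minimizer of its problem (1), and MIHT converges to it from every initial point under (3).

If the sum-to-one constraint is dropped, (i) is false even for $S=k$. With $A=I$, a local minimizer agrees with $x^*$ on its own support, and any missing coordinate could be added.

Part (ii) only records sharpness, using the classical moment matrix [7]. Take $a_i=(\xi_i,\dots,\xi_i^{2k})^T$ with distinct $\xi_i$, and let $x$ be a local minimizer or limit point. If $|T|<S$, Lemma 1 gives $Ax=y$. Otherwise the polynomial $\sum_{p=1}^{2k}(y-Ax)_p\,\xi^p$ takes the same value at $2k+1$ points, so again $Ax=y$. Testing against $\prod_{j\in K}(\xi-\xi_j)^2$ gives $T\subseteq K$, and hence $x=x^*$.

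The rest of this section proves (i).

### 3.1. Reduction to a sign pattern

A *trap* is an index set $T$ together with a vector $v$ whose entries sum to zero, such that:

1. $|T|\ge2k$, and the columns in $T$ are affinely independent;
2. $\langle Av,a_i\rangle$ is constant over $i\in T$;
3. $v$ has no zero entry in $T$, while outside $T$ it is nonpositive and not identically zero;
4. $v$ has at most $k$ negative entries.

**Lemma 4.** If $A$ has a trap, or an affinely dependent set of at most $2k+1$ columns, then the conclusion of Theorem 3(i) holds for $A$.

**Proof.** See Appendix C.

Suppose that Theorem 3(i) fails for some $k$. Then there are arbitrarily large point sets with no trap, in which any $2k+1$ points are affinely independent. Both properties pass to subsets. We derive a contradiction by finding a trap.

### 3.2. Homogeneous configurations

List the countably many functions of finitely many points that can be formed from inner products, rational constants, arithmetic operations and square roots. Give them the value zero where they are undefined.

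For each $\nu$, Ramsey's theorem provides an ordered subset of $\nu$ points with the following property. On increasing tuples, each of the first $\nu$ functions has constant sign, and its arctangent varies by at most $1/\nu$. The number of colors used does not depend on the dimension.

Label these points, preserving order, by the first $\nu$ terms of a fixed enumeration of $\mathbb Q$. Any finite set of labels is then available for all large $\nu$. After passing to a diagonal subsequence, we obtain:

**(H)** Each listed function of labeled points has an eventual sign and a limit in $[-\infty,\infty]$. Both depend only on the relative order of the labels.

All quantities below depend on $\nu$, and all statements are for large $\nu$. We write $\alpha\ll\beta$, $\alpha\lesssim\beta$ and $\alpha\sim\beta$ when $\alpha/\beta$ tends to zero, stays bounded and tends to one, respectively. A *gap* of a finite set $B\subset\mathbb Q$ is a maximal interval of $\mathbb Q\setminus B$.

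For $U=\{t_1<\dots<t_d\}$, put

$$\omega_U=(a_{t_2}-a_{t_1})\wedge\dots\wedge(a_{t_d}-a_{t_1}),$$

with $\omega_U=1$ if $d=1$. Call $d$ *flat* if the angle between $\omega_U$ and $\omega_{U'}$ tends to zero for all $d$-sets $U,U'$. Thus $1$ is flat.

For $s\in B$, let $\ell_s(t)$ be the barycentric coordinate at $s$ of the orthogonal projection of $a_t$ onto the affine hull of the points in $B$. It is an affine function of $a_t$, whose gradient we denote by $\nabla\ell_s$. If $t\notin B$ and exactly $i$ elements of $B$ lie strictly between $s$ and $t$, Cramer's rule gives

$$\ell_s(t)=(-1)^i\,\frac{\langle\omega_{B-s+t},\omega_B\rangle}{\|\omega_B\|^2}. \tag{7}$$

When $|B|$ is flat, the sign of $\ell_s(t)$ is therefore $(-1)^i$.

Suppose first that $2k$ is flat. Take $|B|=2k$ and a label $j$ between the first two elements of $B$. With $e_i$ denoting the coordinate vectors, $v=\sum_s\ell_s(j)e_s-e_j$ has exactly $k$ negative entries. It forms a trap with $T=B$.

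We may thus assume that some $D\le2k-1$ is flat and $D+1$ is not. Any two $(D+1)$-sets are connected by moves of one element within a gap of the others. So there are a $D$-set $B$ and a gap $V$ of $B$ in which such a move has an angle that does not tend to zero. Fix them.

For $t\in V$, write the residual of $a_t$ from the affine hull of $B$ as $p(t)u_t$, where $p(t)>0$ and $\|u_t\|=1$. Put

$$E(t,t')=\langle u_t,u_{t'}\rangle,\qquad q_s(t)=\ell_s(t)/p(t).$$

The number $E(t,t')$ is the cosine of the angle between $\omega_{B+t}$ and $\omega_{B+t'}$. Hence it tends to some $\rho<1$ for all distinct $t,t'\in V$. Since Gram matrices of every size are positive semidefinite, $\rho\ge0$. Each fixed finite Gram matrix of the $u_t$ is consequently invertible.

The gap $V$ divides $B$ into a left side and a right side, of sizes $D_-$ and $D_+$. A side is *odd* or *even* according to its size, and an empty side is even. On a nonempty side, let $s_\pm$ be the element next to $V$ and put $q_\pm=q_{s_\pm}>0$.

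**Lemma 5.** For $s\in B$ and $t<t'$ in $V$:

- (i) $\|\nabla\ell_s\|\ll|q_s(t)|$;
- (ii) $q_-(t')\lesssim q_-(t)$ and $q_+(t)\lesssim q_+(t')$, whenever the side concerned is nonempty;
- (iii) if $s$ lies on side $\pm$, then $q_s(t)\sim c_sq_\pm(t)$ with $c_s$ independent of $t$. The signs of $c_s$ are $+,-,+,\dots$ going away from $V$.

**Proof.** See Appendix D.

### 3.3. Construction of a trap

Let $\iota$ be the number of odd sides, and put $r=k-\lfloor D_-/2\rfloor-\lfloor D_+/2\rfloor$. Then

$$2r-\iota=2k-D\ge1,\qquad\text{so}\qquad r\ge\max(1,\iota). \tag{8}$$

Choose disjoint finite sets $P,J\subset V$, a set $Z\subseteq\{s_-,s_+\}$, and positive weights $w_j$ for $j\in J$ and $h_s$ for $s\in Z$. Let $\tau$ solve

$$\sum_{t'\in P}E(t,t')\tau_{t'}=\sum_{j\in J}w_jE(t,j)+\sum_{s\in Z}h_sq_s(t),\qquad t\in P. \tag{9}$$

For each nonempty side, put

$$X_\pm=\sum_{j\in J}w_jq_\pm(j),\qquad Y_\pm=\sum_{t\in P}\tau_tq_\pm(t).$$

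When $\tau>0$, call the side *kept* if $\lim Y_\pm/X_\pm<1$ and *reversed* if $\lim Y_\pm/X_\pm>1$. The case $X_\pm=0$ counts as reversed.

**Lemma 6.** A trap exists if the following conditions hold:

- (a) $\tau>0$, $J\cup Z\ne\emptyset$ and $|P|-|Z|\ge2r-\iota$;
- (b) every nonempty side is kept or reversed, and at most $r-|J|$ odd sides are reversed;
- (c) each $s\in Z$ lies on a reversed side and satisfies $h_sq_s(t)\lesssim\tau_t$ for some $t\in P$.

**Proof.** See Appendix E.

We verify these conditions in four cases, which are exhaustive by (H). For an increasing triple in $V$, we abbreviate its three correlations as $E_{12},E_{13},E_{23}$.

#### 3.3.1. Case 1: $E_{12}\le0$

Here $\rho=0$. Take $|P|=2k$, $J=\emptyset$, and $Z=\{s\}$ with $h_s=1$, where $s$ is an element of $B$ next to $V$. The matrix in (9) is $I-F$, where $F$ is entrywise nonnegative and tends to zero. Its Neumann series gives $\tau_t\ge q_s(t)>0$. All nonempty sides are reversed, which is allowed because $\iota\le r$.

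#### 3.3.2. Case 2: $0<\rho<1$

Take $|P|=2k$, $Z=\emptyset$, $J=\{j\}$ and $w_j=1$. Place $j$ to the left of $P$ if the left side is odd, and to the right otherwise. Then

$$\tau_t\to\frac{\rho}{1-\rho+2k\rho},$$

so $\sum_t\tau_t$ has a limit in $(0,1)$.

For $t<t'$, the limit of $q_\pm(t')/q_\pm(t)$ is $0$, $1$ or $\infty$, because (H) applied to three labels shows that it equals its square. Hence every nonempty side is kept or reversed. By Lemma 5(ii), the side next to $j$ is not reversed. At most $\max(\iota-1,0)\le r-1$ odd sides are reversed.

#### 3.3.3. Case 3: $E_{12}>0$, $\rho=0$ and $E_{12}E_{23}\ll E_{13}$

The product of $E_{12}E_{13}/E_{23}$ and $E_{13}E_{23}/E_{12}$ tends to zero, so one of them does. Reflecting the order if necessary, assume that $E_{12}E_{13}\ll E_{23}$.

Take $Z=\emptyset$, $J=\{j\}$ and $w_j=1$, with $j$ to the right of $P$. For distinct $t,t'\in P$, in either order, we have $E(t,t')E(t',j)\ll E(t,j)$. In the unknowns $\tau_t/E(t,j)$, system (9) has matrix $I+o(1)$ and right-hand side $\mathbf 1$. Thus $\tau_t\sim E(t,j)$.

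The right side, if nonempty, is kept by Lemma 5(ii). If the left side is nonempty, then

$$Y_-/X_-\to|P|\chi,\qquad\chi=\lim\frac{E(t,j)q_-(t)}{q_-(j)}.$$

Choose $|P|\in\{2k,2k+1\}$ with $|P|\chi\ne1$. Lemma 6 applies unless $r=1$ and the left side is odd.

In that remaining situation, $\iota=1$ by (8). Take instead $P=\{t\}$ with $j<t$, so that $\tau_t=E(j,t)$. The left side is kept. The right side is even, so we only need to exclude $Y_+/X_+\to1$. By (H), that limit would give $E(t,t')\sim q_+(t)/q_+(t')$ for all $t<t'$. It would follow that $E_{12}E_{23}\sim E_{13}$, a contradiction.

#### 3.3.4. Case 4: $E_{12}>0$, $\rho=0$ and $E_{13}\lesssim E_{12}E_{23}$

Choose a chain of labels in $V$,

$$t_0'<t_1<j_1<t_1'<t_2<j_2<\dots<t_r<j_r<t_r'<t_{r+1},$$

and put $J=\{j_1,\dots,j_r\}$. Define positive weights $W$ by $W(j_1)=1$ and

$$W(t_i)=W(j_i)E(t_i,j_i),\qquad W(t_i')=W(j_i)E(j_i,t_i')\qquad(1\le i\le r),$$

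$$W(t_i')=W(t_{i+1})\qquad(0\le i\le r).$$

Let $b,b'$ be neighbors in the chain, in either order. Then $W(b)E(b,b')=W(b')$ if $b\in J$, and $W(b)E(b,b')\ll W(b')$ otherwise. The case hypothesis lets us multiply these estimates along the chain. For all distinct $b,b'$ in the chain, this gives

$$W(b)E(b,b')\ll W(b'),\quad\text{unless }b\in J\text{ and }b'\text{ is a neighbor of }b. \tag{10}$$

Set $w_j=W(j)$, and put into $P$ the $2r-2$ labels between $j_1$ and $j_r$ that are not in $J$. If the left side is nonempty, let

$$\chi_-=\lim\frac{E(t,t')q_-(t)}{q_-(t')}\qquad(t<t').$$

Complete the left end as follows.

- If the left side is odd, add nothing.
- If it is empty, or if it is even and $\chi_-=0$, add $t_1$ to $P$.
- Otherwise add $t_1$ and $t_0'$ to $P$, put $s_-$ into $Z$, and set $h_{s_-}=W(t_0')/q_-(t_0')$.

Complete the right end by the mirror rule. Then $|P|-|Z|=2r-\iota$.

Under the third option, $q_-(t')\lesssim E(t,t')q_-(t)$ for $t<t'$. By (10), every $t\in P\setminus\{t_0'\}$ then satisfies

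$$h_{s_-}q_-(t)\lesssim W(t_0')E(t_0',t)\ll W(t).$$

The mirror estimate holds on the right. Hence, under all options, the right-hand side of (9) at $t$ is $(1+o(1))W(t)$. Rescaling the unknowns by $W$ and using (10) gives $\tau_t\sim W(t)$.

It remains to examine a nonempty left side, the right side being symmetric. Each $t\in P$ with $t>j_1$ has $W(t)\ll W(j)$ for some $j\in J$ with $j<t$. By Lemma 5(ii), these labels contribute $o(X_-)$ to $Y_-$. So the side is kept under the first option.

Under the second option it is also kept, since $\chi_-=0$ gives $W(t_1)q_-(t_1)\ll W(j_1)q_-(j_1)$. Under the third option, every $j\in J$ satisfies

$$W(j)q_-(j)\lesssim W(j)E(j,t_0')q_-(t_0')\ll W(t_0')q_-(t_0').$$

Thus the side is reversed, and condition (c) holds with $t=t_0'$. No odd side is reversed, so Lemma 6 applies.

Every case produces a trap. This contradiction proves Theorem 3(i). ■

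## 4. Conclusion

Under the step-size condition of [1], with $S=k=o(n^{1/24})$, a recovery guarantee for every initial point permits compression by a factor of two asymptotically, and no more. A designed matrix avoids this limit when MIHT starts from zero. For $k\le S\le2k$ and large $n$, the sum-to-one constraint forces spurious local minimizers however many measurements are taken.

Theorem 2 uses very unequal column norms and gives no bound on the convergence rate or on sensitivity to noise. The proof of Theorem 3 gives no estimate of $n_0(k)$. We have not determined the number of measurements needed with a tuned step-size when $k<S\le2k$.

## Appendix A. Proof of Lemma 2

Any $k+1$ columns are affinely independent. Otherwise the positive and negative parts of a dependence, once normalized, would be distinct vectors of $\Delta_k$ with the same measurements. Suppose that a set $U$ of $k+1$ columns has all norms at most $1/(3k)$. We construct a fixed point other than $x^*$.

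For $k=1$, let $a_b,a_j$ be a closest pair among all columns. Take $x=e_b$ and $x^*=e_j$, the corresponding coordinate vectors. Then $g_j-g_b=\|a_j-a_b\|^2<1$. For every other $i\ne b$,

$$g_i-g_b=\tfrac12\big(\|a_j-a_b\|^2+\|a_i-a_b\|^2-\|a_i-a_j\|^2\big)\le\tfrac12\|a_i-a_b\|^2<1.$$

Lemma 1(i) applies.

Let $k\ge2$. The gradients of the barycentric coordinates of the simplex $U$ sum to zero. So the longest one, with index $j$, has cosine at most $-1/k$ with another, with index $l$. Put $B=U\setminus\{j,l\}$, and let $\bar a_i$ be the residual of $a_i$ from the affine hull of $B$. The vectors $\bar a_j,\bar a_l$ form the dual basis of those two gradients, so their cosine is at least $1/k$.

Among all $b\notin B\cup\{j\}$, choose one that maximizes the cosine $\rho$ between $\bar a_b$ and $\bar a_j$. Then $\rho\ge1/k$. Let $x^*$ have mass $\epsilon$ at $j$, with the rest spread uniformly over $B$. Let $x$ minimize $f$ among vectors that sum to one and are supported on $B\cup\{b\}$. Then

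$$x_b=\epsilon\rho\,\|\bar a_j\|/\|\bar a_b\|,\qquad g_i-\lambda=\langle\epsilon\bar a_j-x_b\bar a_b,\bar a_i\rangle.$$

For small $\epsilon$, the vector $x$ has $k$ positive entries, of which $x_b$ is the smallest. For $i\notin B\cup\{b,j\}$, the choice of $b$ gives

$$g_i-\lambda\le x_b\big(\|\bar a_b\|\|\bar a_i\|-\langle\bar a_b,\bar a_i\rangle\big)\le\tfrac12x_b\|a_b-a_i\|^2<x_b.$$

Finally, since $\|\bar a_j\|\le2/(3k)$ and $\|\bar a_b\|<\sqrt2$,

$$g_j-\lambda\le\epsilon\|\bar a_j\|^2=\frac{x_b\|\bar a_j\|\|\bar a_b\|}{\rho}\le\frac{2\sqrt2}3x_b<x_b.$$

By Lemma 1(i), $x\ne x^*$ is fixed. ■

## Appendix B. Proof of Lemma 3

Put $\delta=1/(9k^2)$ and suppose that the lemma fails. By pigeonhole, at least $2k\zeta^{-4}$ of the columns in question have squared norms in one interval $[\gamma,\gamma+\zeta]$, where $\delta\le\gamma\le1/2-\theta$.

Let $\mathcal N_i=\{l:|Q_{il}|>\zeta\}$. Each row of $Q$ has norm below one, so $|\mathcal N_i|\le\zeta^{-2}$. By symmetry of $Q$, each $\mathcal N_i$ meets $\mathcal N_{i'}$ for at most $\zeta^{-4}$ indices $i'$. We can therefore select $2k$ of our columns with disjoint sets $\mathcal N_i$. Each selected $i$ belongs to $\mathcal N_i$, so their Gram matrix differs from $\gamma I$ by at most $\zeta$ in every entry.

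Split the selected indices into $k$-sets $K$ and $T$. Let $x^*$ and $x^0$ be uniform on $K$ and $T$, respectively, and put $g^0=Q(x^*-x^0)$.

In any row of $Q$, at most one selected column has an entry of magnitude above $\zeta$. That entry has magnitude at most $1/2$. For a diagonal entry this holds by assumption, and for an off-diagonal entry it follows from $\|Q-I/2\|\le1/2$. Consequently

$$|g_i^0+\gamma/k|\le2\zeta\quad(i\in T),\qquad g_i^0\le\frac1{2k}+2\zeta\quad(i\notin T).$$

Let $x=x^0+v$ minimize $f$ among vectors that sum to one and are supported on $T$. Since $v$ sums to zero,

$$\tfrac\delta2\|v\|^2\le(\gamma-k\zeta)\|v\|^2\le v^TQv=v^Tg^0\le2\zeta\sqrt k\,\|v\|.$$

Thus $\|v\|\le\theta/(5k)$. The vector $g=g^0-Qv$ has a constant value $\lambda$ on $T$. For $i\notin T$,

$$g_i-\lambda\le\frac{1-\theta}k+4\zeta+2\|v\|<\frac1k-\|v\|\le\min_{j\in T}x_j.$$

So $x$ is feasible, differs from $x^*$, and is fixed by Lemma 1(i). ■

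## Appendix C. Proof of Lemma 4

Write $v=v^+-v^-$ for the decomposition into positive and negative parts.

Given a trap, we first choose $x^*\in\Delta_k$ and $\epsilon>0$ so that $x=x^*+\epsilon v$ is a probability vector with support $T$. If $v$ is positive on $T$, take $\epsilon=1/\|v^-\|_1$ and $x^*=\epsilon v^-$. Otherwise take a smaller $\epsilon$, and obtain $x^*$ from $\epsilon v^-$ by spreading the missing mass uniformly over $\{i\in T:v_i<0\}$. By properties 1 and 2, $x$ is the unique minimizer of $f$ on the face of the simplex indexed by $T$. By property 3, $x^*$ is not in this face.

Let $x'$ minimize $f$ over the $S$-sparse points of the face. If $x'$ had fewer than $S$ nonzero entries, first-order optimality and convexity would make it a minimizer on the whole face. Then $x'=x$, contradicting $|T|\ge S$. So $x'$ has exactly $S$ nonzero entries. All nearby points of $\Delta_S$ have the same support, and hence $x'$ is a local minimizer of (1).

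Now let $v$ be an affine dependence on at most $2k+1$ columns. Changing its sign if needed, assume that it has at most $k$ negative entries. Take $x^*=v^-/\|v^-\|_1$ and $T=\operatorname{supp}v^+$, and define $x'$ as before. Either $x'$ has $S$ nonzero entries, or it minimizes $f$ on the face and $f(x')=0$. In both cases it is a local minimizer other than $x^*$. ■

## Appendix D. Proof of Lemma 5

(i) For $D=1$ the gradient is zero. For $D\ge2$, take the residuals of $a_s$ and $a_t$ from the affine hull of $B-s$. Computing in their plane gives

$$|q_s(t)|=\|\nabla\ell_s\|\cot\vartheta, \tag{D.1}$$

where $\vartheta$ is the angle between $\omega_B$ and $\omega_{B-s+t}$. Flatness gives $\vartheta\to0$.

(ii) By symmetry it suffices to treat the left side. Put $B'=B-s_-$, and consider labels $b,b'$ in the gap of $B'$ containing $s_-$. Define $d(b,b')=\|a_b-a_{b'}\|$ if $D=1$. Otherwise let $d(b,b')$ be the angle between $\omega_{B'+b}$ and $\omega_{B'+b'}$. In both cases $d$ satisfies the triangle inequality. Directly for $D=1$, and by (D.1) otherwise,

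$$q_-(t')/q_-(t)\sim d(s_-,t)/d(s_-,t').$$

If (ii) failed, (H) would give $d_{13}\ll d_{12}$ for every increasing triple in this gap. For four increasing labels we would have $d_{13},d_{14}\ll d_{12}$, and hence $d_{23}\sim d_{12}\sim d_{24}$. This contradicts $d_{24}\ll d_{23}$.

(iii) The signs follow from (7), and the case $D=1$ is trivial. For $D\ge2$ we derive a product formula for volumes, which is a form of the growth-rate separation in [10].

Fix a $D$-set $R$. Let $[t_1,\dots,t_D]$ be the determinant of the barycentric coordinate vectors of these labels relative to $R$. For $U=\{t_1<\dots<t_D\}$, flatness gives

$$[t_1,\dots,t_D]=\frac{\langle\omega_U,\omega_R\rangle}{\|\omega_R\|^2}\sim\frac{\|\omega_U\|}{\|\omega_R\|}.$$

Fix $D-2$ labels, and take five increasing labels in one of their gaps. Write $[ij]$ for the sorted bracket formed by the fixed labels and the $i$th and $j$th of the five. Let

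$$\kappa=\lim\frac{[12][34]}{[13][24]}.$$

The Plücker identity $[13][24]=[12][34]+[14][23]$ shows that $0\le\kappa\le1$ and $[14][23]/([13][24])\to1-\kappa$. Applying (H) to the identity

$$\frac{[12][34]}{[13][24]}=\frac{[12][35]}{[13][25]}\cdot\frac{[25][34]}{[24][35]}$$

gives $\kappa=\kappa(1-\kappa)$. Therefore $\kappa=0$.

Take a bounded interval containing all labels under consideration. Choose labels $l_1<\dots<l_{D-1}$ to its left and $r_2<\dots<r_D$ to its right. For $t$ in the interval, put

$$\pi_i(t)=[l_1,\dots,l_{i-1},t,r_{i+1},\dots,r_D]>0,\qquad1\le i\le D.$$

Applying $\kappa=0$ to $l_i<t<t'<r_{i+1}$ yields

$$\pi_{i+1}(t)\pi_i(t')\ll\pi_i(t)\pi_{i+1}(t').$$

The same estimate follows for any two indices $i<i'$. Hence, for $t_1<\dots<t_D$, the diagonal term dominates the expansion of $\det(\pi_i(t_j))$.

Each $\pi_i$ is linear in the barycentric coordinates. So this determinant equals $[t_1,\dots,t_D]$ times a factor independent of $U$. We conclude that

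$$\|\omega_U\|\sim c\prod_{i=1}^D\pi_i(t_i),$$

with $c$ independent of $U$.

For every $s$ on the left side, a label $t\in V$ occupies position $D_-$ in $B-s+t$. By (7) and flatness,

$$\ell_s(t')/\ell_s(t)\sim\pi_{D_-}(t')/\pi_{D_-}(t).$$

The right-hand side does not depend on $s$. Thus (iii) holds with $c_s=q_s(t_0)/q_-(t_0)$, for any fixed $t_0\in V$. On the right side, use position $D_-+1$. ■

## Appendix E. Proof of Lemma 6

For $t\in V$, put

$$\phi_t=\frac{e_t}{p(t)}-\sum_{s\in B}q_s(t)e_s.$$

For $s\in B$, let $\psi_s$ be supported on $B$, with entries $(\psi_s)_{s'}=\langle\nabla\ell_{s'},\nabla\ell_s\rangle$. Both vectors sum to zero, and they satisfy $A\phi_t=u_t$ and $A\psi_s=\nabla\ell_s$. Define

$$v=\sum_{t\in P}\tau_t\phi_t-\sum_{j\in J}w_j\phi_j-\sum_{s\in Z}h_s\psi_s,\qquad T=(B\setminus Z)\cup P.$$

By (a) and (8), $|T|\ge2k$. The columns in $T$ are affinely independent, because the Gram matrix of $(u_t)_{t\in P}$ is invertible.

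Up to a common additive constant, $\langle Av,a_i\rangle$ vanishes on $B\setminus Z$. At $t\in P$ it equals $p(t)$ times the difference between the two sides of (9). It is therefore constant on $T$.

The entries of $v$ are positive on $P$ and negative on $J$. By (c) and Lemma 5(i), the vectors $\psi_{s'}$ contribute only $o\big(\sum_t\tau_t|q_s(t)|\big)$ to the entry at $s\in B$. Lemma 5(iii) then gives, for $s$ on side $\pm$,

$$v_s=c_s\big((1+o(1))X_\pm-(1+o(1))Y_\pm\big).$$

By (b), these entries are nonzero. A kept side has $\lfloor D_\pm/2\rfloor$ negative entries. A reversed side has $\lceil D_\pm/2\rceil$, including the entry at $s_\pm$. In particular $v$ is negative on $Z$, which gives property 3 of a trap.

The total number of negative entries is $k-r+|J|$ plus the number of reversed odd sides. By (b), this is at most $k$. ■
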